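\documentclass[11pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newenvironment{pr}{\par\medskip\noindent\textbf{Proof.}\ }{\hfill\rule{1ex}{1ex}\par\medskip}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\title{The best energy decay rate of planar wave/plate transmission systems with Kelvin--Voigt damping in the plate}
\author{Claude}
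\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An undamped membrane is joined to a plate that carries a Kelvin--Voigt damping. If the damping stays away from the interface, smooth solutions are known to decay at least like $1/t$ in one dimension, whereas in higher dimensions the known rate is logarithmic. We determine the best rate attainable in the plane. We exhibit a structure whose uniform decay rate is exactly $1/t$, although the damping is confined to an arbitrarily thin strip far from the interface. The plate is a quarter annulus, the damping coefficient vanishes to a finite order at least two at the edge of the strip, and the membrane is a curvilinear triangle with two free sides and Maxwell's fish-eye density. The result holds for almost every acute vertex angle. If that angle is a rational multiple of $\pi$, the decay is no faster than $t^{-1/2}$. We also prove that no planar structure with Lipschitz membrane density decays faster than $1/t$, whatever the Kelvin--Voigt coefficient in the plate, under regularity assumptions satisfied by smooth configurations and by our example.
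\end{abstract}

\section{Introduction and motivation}
Let a membrane $\Omega_1\subset\R^2$ of density $\rho$ and a plate $\Omega_2\subset\R^2$ be joined along a curve $S$, and suppose that part of the plate is viscoelastic. The deflections $u$ and $w$ of the two components satisfy
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\rho\ddot u-\Delta u=0&\text{in }\Omega_1\times(0,+\infty),\\
\ddot w+\Delta(\Delta w+b\Delta\dot w)=0&\text{in }\Omega_2\times(0,+\infty),\\
u=w,\quad\partial_\nu w=0&\text{on }S\times(0,+\infty),\\
\partial_\nu u+\partial_\nu(\Delta w+b\Delta\dot w)=0&\text{on }S\times(0,+\infty),
\end{array}\right.
\end{equation}
with conservative conditions on the rest of the boundary. Here $b\geq0$ is bounded and measurable, and $\nu$ is the outward normal of $\Omega_1$. Along $S$ the deflection is continuous, the edge of the plate cannot rotate, and the transverse forces balance. The energy
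\[
E(t)=\frac12\int_{\Omega_1}\big(\rho|\dot u|^2+|\nabla u|^2\big)\,\ud x+\frac12\int_{\Omega_2}\big(|\dot w|^2+|\Delta w|^2\big)\,\ud x
\]
satisfies $E'(t)=-\int_{\Omega_2}b|\Delta\dot w|^2\,\ud x$, so the membrane can lose energy only through the plate. How fast can it do so? All the rates below refer to $\sqrt{E(t)}$, uniformly for data bounded in the domain of the generator.

For a string joined to a beam, with a local damping inside the beam, Hassine~\cite{H1} proved the rate $1/t$. He then studied~\eqref{sys} in higher dimensions, with $\rho=1$, the plate surrounded by the membrane and $b$ vanishing near $S$, and obtained the rate $1/\log t$ from Carleman estimates~\cite{H2}. Related string/beam systems are treated in~\cite{AJM,LHX}, and wave/plate systems with feedbacks on both components in~\cite{AN,AGKW}. When the plate alone dissipates, polynomial rates have been obtained, under various transmission conditions, for friction~\cite{GWZ}, structural damping~\cite{BDHKN} and thermal dissipation~\cite{BDGH}; the last of these papers gives $t^{-1/192}$. We know of no published polynomial rate in dimension two for a damping located in the plate at a positive distance from the interface.

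The obstacle is easy to describe informally. At frequency $\lambda$ the wavelength is $\lambda^{-1}$ in the membrane and $\lambda^{-1/2}$ in the plate. A membrane wave can therefore radiate into the plate only if it meets $S$ within an angle $\lambda^{-1/2}$ of the normal. Even then it transmits only a fraction $\lambda^{-1/2}$ of its energy. Every other wave is totally reflected and is exponentially small where the damping acts. On average the modes should lose energy at the rate $\lambda^{-1}$, which corresponds to the decay $1/t$. But a uniform estimate at this rate requires \emph{every} mode, and every combination of nearby modes, to receive its share of the dissipation.

Our main result, Theorem~\ref{main}, is that this can happen. We give the membrane the density of Maxwell's fish-eye lens~\cite{L}, which turns it into a spherical triangle. Its frequencies are then essentially linear in the two quantum numbers~\cite{Gro}. We show that the plate feels a typical mode as a point force, located where the caustic of the mode meets $S$. A Diophantine condition on the vertex angle ensures that modes with close frequencies have distant caustics, so that their forces cannot cancel. Arithmetic conditions are familiar from pointwise stabilization~\cite{JTZ}; here they arise with a distributed damping, from the mismatch of the two wavelengths.

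Theorem~\ref{barrier} shows that no regular planar structure, in the sense defined below, does better than $1/t$. Its proof is a count of modes, in the spirit of statistical energy analysis~\cite{Ly}. The best possible rate in this class is therefore exactly $1/t$. Our example uses a variable density in an essential way, and we do not know whether a homogeneous membrane can reach this rate.

Section~\ref{s2} sets up the problem and states the results. Sections~\ref{s3} and~\ref{s4} contain separate frequency domain estimates for the plate and for the membrane, which are combined in Section~\ref{s5}. The lower bounds are proved in Section~\ref{s6}.

\section{Preliminary and main results}\label{s2}
Let $\Omega_1,\Omega_2$ be disjoint bounded Lipschitz domains with piecewise smooth boundaries, whose common boundary $S$ is a finite union of smooth arcs or closed curves. Put $\Gamma_i=\partial\Omega_i\setminus S$. The density $\rho$ is positive and Lipschitz on $\overline\Omega_1$. The membrane is fixed ($u=0$) or free ($\partial_\nu u=0$) on $\Gamma_1$. Each smooth piece of $\Gamma_2$ is clamped, hinged or guided, the last meaning zero normal slope and zero shear force.

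Let $V_1\subset H^1(\Omega_1)$ and $V_2\subset H^2(\Omega_2)$ be defined by the corresponding essential conditions, including $\partial_\nu w=0$ on $S$. Set
\begin{gather*}
H=L^2(\Omega_1,\rho\,\ud x)\times L^2(\Omega_2),\qquad V=\{(u,w)\in V_1\times V_2:\ u=w\text{ on }S\},\\
\|(u,w)\|_V^2=\int_{\Omega_1}|\nabla u|^2+\int_{\Omega_2}|\Delta w|^2,\qquad\mathfrak b(w)=\int_{\Omega_2}b|\Delta w|^2.
\end{gather*}
Norms without a subscript are $L^2$ norms, and $\|\cdot\|_S$ is the norm of $L^2(S)$. Let $\mathcal K,\mathcal B:V\to V'$ be the operators of the forms $\|\cdot\|_V^2$ and $\mathfrak b$. On $\mathcal H=V\times H$, system~\eqref{sys} reads $\dot U=\A U$, where
\[
\A(z,v)=(v,-\mathcal Kz-\mathcal Bv),\qquad\mathcal D(\A)=\{(z,v)\in V\times V:\ \mathcal Kz+\mathcal Bv\in H\}.
\]
We consider only \emph{regular} structures, that is, those with the following properties.
\begin{itemize}
\item[(R1)] $\|\cdot\|_V$ is equivalent to the $H^1\times H^2$ norm on $V$, and $\|\Delta w\|+\|w\|$ is equivalent to the $H^2$ norm on $V_2$. Every element of $V_2$ is the second component of an element of $V$.
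\item[(R2)] If $((u,w),v)\in\mathcal D(\A)$, then $u\in H^2(\Omega_1)$.
\item[(R3)] There is a $C^1$ vector field $Z$ on $\overline\Omega_1$ with $Z\cdot\nu\geq1$ on $S$ and $Z\cdot\nu=0$ on $\Gamma_1$.
\end{itemize}
By elliptic regularity these hold whenever both boundaries are smooth, $S$ consists of closed curves, and the deflection is required to vanish on some component of $\Gamma_1\cup\Gamma_2$. We write
\[
P(\lambda)=\mathcal K-i\lambda\mathcal B-\lambda^2,\qquad\Rs(\lambda)=(-i\lambda-\A)^{-1},\qquad M(t)=\|\e^{t\A}\A^{-1}\|_{\mathcal L(\mathcal H)}.
\]
The function $M$ is the uniform decay rate. Part (ii) of the next proposition follows an argument of~\cite{BD}.

\begin{pro}\label{abs}
The operator $\A$ is invertible and generates a semigroup of contractions on $\mathcal H$.

{\rm(i)} Let $\kappa>0$. If $P(\lambda)$ is injective for every real $\lambda$ and $\lambda\|P(\lambda)^{-1}\|_{H\to H}=O(\lambda^\kappa)$ as $\lambda\to+\infty$, then $M(t)\leq C(1+t)^{-1/\kappa}$.

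{\rm(ii)} If $\lambda\in\R$ and $|\lambda|M(t)\leq1/2$, then $\Rs(\lambda)$ exists and has norm at most $2t+2M(t)$.
\end{pro}
\begin{pr}
The operator $\A$ is dissipative, and $P(0)$ and $P(i)$ are coercive. This gives the first assertion. For real $\lambda$, the operator $P(\lambda):V\to V'$ is a compact perturbation of a coercive one, so it is invertible if it is injective. For $\lambda\neq0$, the equation $(-i\lambda-\A)(z,v)=(f,f')$ is equivalent to
\[
P(\lambda)v=-i\lambda f'-\mathcal Kf,\qquad z=i\lambda^{-1}(v+f).
\]
We have $\|v\|_V^2\leq\lambda^2\|v\|^2+|\langle P(\lambda)v,v\rangle|$, and the adjoint of $P(\lambda)$ is its complex conjugate. Under the hypothesis of (i), it follows that $P(\lambda)^{-1}$ is $O(\lambda^\kappa)$ from $H$ to $V$ and from $V'$ to $H$, and $O(\lambda^{\kappa+1})$ from $V'$ to $V$. Hence $\Rs(\lambda)$ exists on $\R$ and is $O(|\lambda|^\kappa)$. For a bounded semigroup on a Hilbert space this implies $M(t)=O(t^{-1/\kappa})$, by the theorem of Borichev and Tomilov~\cite{BT}.

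For (ii), let $\Phi=(-i\lambda-\A)U$. Then $U=\e^{i\lambda t}\e^{t\A}U+\int_0^t\e^{i\lambda s}\e^{s\A}\Phi\,\ud s$, and so
$\|U\|_{\mathcal H}\leq M(t)(|\lambda|\|U\|_{\mathcal H}+\|\Phi\|_{\mathcal H})+t\|\Phi\|_{\mathcal H}$. This gives injectivity, hence invertibility, and the bound.
\end{pr}

We shall also need Rellich's estimate. Below, $\partial_T$ is the tangential derivative.

\begin{lem}\label{rellich}
Let $\lambda\geq1$, and let $u\in H^2(\Omega_1)$ satisfy the boundary condition on $\Gamma_1$ and $-\rho^{-1}\Delta u-\lambda^2u=f+\lambda f'$. Then
\[
\|\partial_\nu u\|_S\leq C\big(\lambda\|u\|+\|\nabla u\|+\|\partial_Tu\|_S+\|f\|+\|f'\|_{H^1}\big).
\]
\end{lem}
\begin{pr}
Multiply by $2\rho Z\cdot\nabla\bar u$, integrate and take real parts. The boundary integrand is
\[
2\re(\partial_\nu u\,Z\cdot\nabla\bar u)+Z\cdot\nu\,(\lambda^2\rho|u|^2-|\nabla u|^2).
\]
It vanishes on $\Gamma_1$, and on $S$ it is at least $c|\partial_\nu u|^2+c\lambda^2|u|^2-C|\partial_Tu|^2$. After an integration by parts, the term containing $f'$ is at most $C\lambda\|f'\|_{H^1}(\|u\|+\|u\|_S)$. The other terms are at most $C(\lambda\|u\|+\|\nabla u\|+\|f\|)^2$. Young's inequality concludes the proof.
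\end{pr}

We now define the \emph{fish-eye structure}. Fix $0<\alpha<\pi/2$, $1<r_1<r_2$ and $\gamma\geq0$, and let
\begin{gather*}
\Omega_1=\{x:\ x_1>0,\ 0<1-|x|^2<2x_2\tan\alpha\},\qquad\rho(x)=\frac4{(1+|x|^2)^2},\\
\Omega_2=\{(r\cos\theta,r\sin\theta):\ 1<r<r_2,\ 0<\theta<\pi/2\}.
\end{gather*}
Thus $S$ is a quarter of the unit circle, and $\Omega_1$ is half of a crescent, with angle $\alpha$ at $(1,0)$ and two right angles. The membrane is free on $\Gamma_1$. The plate is clamped on $r=r_2$ and guided on its straight sides. The measurable coefficient $b$ satisfies, for some $c,C>0$,
\begin{equation}\label{b}
b=0\quad\text{for }r<r_1,\qquad c(r-r_1)^\gamma\leq b\leq C(r-r_1)^\gamma\quad\text{for }r>r_1.
\end{equation}
The stereographic coordinates
\begin{equation}\label{stereo}
\frac{(2x_1,\,2x_2,\,1-|x|^2)}{1+|x|^2}=(\cos\theta,\ \sin\theta\cos\varphi,\ \sin\theta\sin\varphi)
\end{equation}
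identify $\Omega_1$ with $\{0<\theta<\pi/2,\ 0<\varphi<\alpha\}$, and $\rho^{-1}\Delta$ with the Laplacian of the unit sphere. The interface is $\varphi=0$. There $\rho=1$, and the two meanings of $\theta$ agree. We identify a function on $S$ with its even $\pi$-periodic extension in $\theta$, and Sobolev spaces on $S$ refer to this extension.

\begin{pro}
The fish-eye structure is regular.
\end{pro}
\begin{pr}
Even reflection in the two axes extends the elements of $V_2$ to $H^2$ functions on a full annulus, and (R1) follows. For (R3), patch together the normal of $S$ and, near each end of $S$, a field tangent to the adjacent free side.

For (R2), note that $\Delta u\in L^2$, so the flux $\partial_\nu u$ belongs to $H^{-1/2}(S)$. Since $b=0$ near $S$, regularity for the Neumann problem in the annulus gives $\Delta w\in H^1$, and then $w\in H^3$, near $r=1$. Thus $g=w|_S\in H^{5/2}$. The function $(\theta,\varphi)\mapsto g(\theta)$ belongs to $H^2(\Omega_1)$ and has zero normal derivative on $\Gamma_1$. The difference $u-g$ therefore solves a homogeneous mixed Dirichlet--Neumann problem with an $L^2$ source. Reflection in $x_1=0$ removes the right angles. At the vertex the first singular exponent is $\pi/(2\alpha)>1$, so $u-g\in H^2(\Omega_1)$; see~\cite[Chapter 4]{Gri}.
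\end{pr}

Put $\omega=2\alpha/\pi$. Our arithmetic hypothesis is that, for some $c>0$ and $1\leq\tau<7/6$,
\begin{equation}\label{dio}
\dist(q\omega,\Z)\geq cq^{-\tau}\qquad\text{for all integers }q\geq1.
\end{equation}
It holds for almost every $\omega$ and, by Roth's theorem~\cite{R}, for every irrational algebraic $\omega$.

\begin{thm}\label{main}
Consider the fish-eye structure and assume~\eqref{dio}. If $\gamma\geq2$, there are $c,C>0$ such that
\[
\frac c{1+t}\leq M(t)\leq\frac C{1+t}\qquad\text{for all }t\geq0.
\]
If $0\leq\gamma<2$, then $M(t)\leq C(1+t)^{-2/(4-\gamma)}$.
\end{thm}

The case $\gamma=0$ is that of a coefficient with a jump, as in~\cite{H1}. We do not claim that the rate for $\gamma<2$, or the number $7/6$, is optimal. The lower bound is a special case of the following result.

\begin{thm}\label{barrier}
For every regular planar structure, with any bounded measurable $b\geq0$, there is $c>0$ such that $M(t)\geq c/(1+t)$ for all $t\geq0$.
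\end{thm}

Finally, some arithmetic hypothesis is necessary in Theorem~\ref{main}.

\begin{thm}\label{rational}
Consider the fish-eye structure with any $\gamma\geq0$. If $\omega$ is rational or a Liouville number, then $M(t)=O(t^{-\beta})$ fails for every $\beta>1/2$.
\end{thm}

\section{Absorption in the plate}\label{s3}
In Sections~\ref{s3}--\ref{s5} we work with the fish-eye structure, and $\lambda$ is large unless stated otherwise. For $j\geq0$, let $\chi_j$ be the coefficients of a function $\chi$ on $S$ in the orthonormal basis obtained from $\cos2j\theta$. Set
\[
\|\chi\|_\lambda^2=\sum_{j\geq0}(1+j^2/\lambda)^3|\chi_j|^2,
\]
and let $\Pi$ be the orthogonal projection onto the modes with $2j\leq\sqrt\lambda$. These are the modes that propagate in the plate. Put $\kappa=\max(1,2-\gamma/2)$.

\begin{pro}\label{plate}
Let $P(\lambda)(u,w)=(f_1,f_2)\in H$. Put $g=w|_S$, $F=\partial_\nu u|_S$, $D=\lambda\mathfrak b(w)^{1/2}$ and $B=\lambda^{\kappa/2-1/4}D+\|f_2\|$. Then
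\begin{gather}
\|\Pi F\|\leq CB,\label{p1}\\
\lambda\|w\|+\lambda\|g\|_\lambda\leq C\lambda^{-1/3}(\|F\|+B),\label{p2}\\
\sum_{j\geq r_2\sqrt\lambda}j^6|g_j|^2\leq C(\|F\|+B)^2.\label{p3}
\end{gather}
\end{pro}

The factor $\lambda^{-1/3}$ comes from the curvature of $S$, through the following lemma.

\begin{lem}\label{ode}
Let $v\in H^2(0,+\infty)$ have bounded support and satisfy $v''+qv=h$, with $q$ real and smooth. Put $\beta=|v'(0)|+\|h\|_{L^1}$.

{\rm(a)} If $\eta>0$ and $q\leq-\eta^2$ on the support of $v$, then $\sup|v|\leq\beta/\eta$.

{\rm(b)} If $q'\geq\lambda$, then $\sup|v|\leq C\lambda^{-1/3}\beta$. If moreover $q(0)\geq0$, then $|v'(0)|\leq\|h\|_{L^1}$.
\end{lem}
\begin{pr}
Multiplying by $\bar v$ gives $\eta\sup|v|^2\leq\int(|v'|^2+\eta^2|v|^2)\leq\beta\sup|v|$, which is (a).

For (b), put $\ell=\lambda^{-1/3}$ and let $y_*\geq0$ be the first point where $q\geq0$. On $[y_*,+\infty)$ the function $\mathcal E=|v'|^2+q|v|^2$ satisfies $\mathcal E'\geq-2|h|\sqrt{\mathcal E}$ and vanishes at infinity. Hence $\sqrt{\mathcal E}\leq\|h\|_{L^1}$ there, which proves the last assertion. For $y\geq y_*$ we have $q(y+\ell)\geq\ell^{-2}$, so $|v(y)|\leq|v(y+\ell)|+\ell\beta\leq2\ell\beta$.

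On $[0,y_*]$, multiplication by $\bar v$ gives
\[
I:=\int_0^{y_*}\big(|v'|^2+|q||v|^2\big)\leq2\beta\sup|v|.
\]
If $y_*\geq2\ell$, every point of $[0,y_*]$ is within $2\ell$ of a subinterval of length $\ell$ on which $|q|\geq\ell^{-2}$. Otherwise every point is within $2\ell$ of $y_*$. In both cases $|v|^2\leq C\ell I+2|v(y_*)|^2$ on $[0,y_*]$, and (b) follows.
\end{pr}

We now prove Proposition~\ref{plate}. The plate equation is
\begin{equation}\label{weak}
\int_{\Omega_2}\big((1-i\lambda b)\Delta w\,\Delta\bar\phi-\lambda^2w\bar\phi\big)=\int_{\Omega_2}f_2\bar\phi-\int_SF\bar\phi,\qquad\phi\in V_2.
\end{equation}
Put $Q=i\lambda b\Delta w$, $N=Q-\Delta w$ and $v_\pm=N\pm\lambda w$, and extend these functions by reflection to the annulus. Then
\begin{equation}\label{vpm}
(-\Delta\mp\lambda)v_\pm=f_2\mp\lambda Q,\qquad\partial_rv_\pm=F\quad\text{on }r=1.
\end{equation}

\emph{Step 1: the damped region.} Let $\eps=\max(\lambda^{-1/2},\lambda^{-3/(2\gamma+2)})$, so that $\lambda\eps^{(\gamma+1)/2}=\lambda^{\kappa/2-1/4}$. Write $\|\cdot\|_{(p,p')}$ for the $L^2$ norm on the part of the plate where $p\eps<r-r_1<p'\eps$. By~\eqref{b}, $\|Q\|_{(0,5)}\leq C\eps^{\gamma/2}D$ and $\|\Delta w\|_{(1,\infty)}\leq C\lambda^{-1}\eps^{-\gamma/2}D$. The choice of $\eps$ then gives
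\begin{equation}\label{Q}
\lambda\|Q\|_{(0,5)}\leq C\eps^{-1/2}B,\qquad\|N\|_{(1,5)}+\|\Delta w\|_{(1,\infty)}\leq C(\eps/\lambda)^{1/2}B.
\end{equation}
All cut-offs below are radial and vary on the scale $\eps$. Let $\chi=0$ for $r<r_1+\eps$ and $\chi=1$ for $r>r_1+2\eps$. An integration by parts gives
\[
\|\chi^3\nabla w\|^2\leq C\|\chi^2\Delta w\|\,\|\chi^2w\|+C\eps^{-2}\|\chi^2w\|^2.
\]
Since $\eps^{-2}\leq\lambda$, it follows that $\|[\Delta,\chi^4]w\|\leq C(\|\chi^2\Delta w\|+\lambda\|\chi^2w\|)$. The real part of~\eqref{weak} with $\phi=\chi^4w$ yields
\[
\lambda^2\|\chi^2w\|^2\leq\|\chi^2\Delta w\|^2+\|N\|_{(1,2)}\|[\Delta,\chi^4]w\|+\|f_2\|\,\|\chi^2w\|.
\]
Together with~\eqref{Q}, this proves
\begin{equation}\label{deep}
\lambda\|w\|_{(2,\infty)}+\|v_\pm\|_{(2,5)}\leq C(\eps/\lambda)^{1/2}B.
\end{equation}
Caccioppoli's inequality for~\eqref{vpm} now gives $\|\nabla v_\pm\|_{(3,4)}\leq C\eps^{1/2}B$.

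\emph{Step 2: reduction to ordinary differential equations.} Let $\tilde\chi=1$ for $r<r_1+3\eps$ and $\tilde\chi=0$ for $r>r_1+4\eps$. In the variable $y=\log r$, the $j$-th angular coefficient $v_j^\pm$ of $\tilde\chi v_\pm$ solves
\[
(v_j^\pm)''+(\pm\lambda\e^{2y}-4j^2)v_j^\pm=h_j^\pm,\qquad(v_j^\pm)'(0)=F_j.
\]
The source has two parts. One comes from $f_2$ and is the same for both signs. The other is supported in $r_1\leq r\leq r_1+4\eps$ and, by Step~1, has total $L^2$ norm at most $C\eps^{-1/2}B$. Hence $\sum_j\|h_j^\pm\|_{L^1}^2\leq CB^2$.

The last assertion of Lemma~\ref{ode}, applied to $v_j^+$, gives~\eqref{p1}. Put $\beta_j=|F_j|+\|h_j^+\|_{L^1}+\|h_j^-\|_{L^1}$. The lemma also gives $\sup|v_j^\pm|\leq C\lambda^{-1/3}\beta_j$. Since $v_+-v_-=2\lambda w$, this and~\eqref{deep} prove~\eqref{p2} with $\|g\|$ in place of $\|g\|_\lambda$.

\emph{Step 3: high modes.} If $j\geq r_2\sqrt\lambda$, Lemma~\ref{ode}(a) gives $\sup|v_j^\pm|\leq\beta_j/j$. The difference $d=v_j^+-v_j^-$ satisfies $d'(0)=0$. Multiplying its equation by $\e^{-2jy}$, we find
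\[
2\lambda g_j=d(0)=-\frac1{2j}\int_0^\infty\e^{-2jy}\big(h_j^+-h_j^--\lambda\e^{2y}(v_j^++v_j^-)\big)\,\ud y.
\]
As $h_j^+-h_j^-$ vanishes for $y<\log r_1$, we get $|g_j|\leq Cj^{-3}\beta_j$. This proves~\eqref{p3} and completes the proof of~\eqref{p2}.

\section{Observation of the membrane by normal waves}\label{s4}
By~\eqref{p1}, the dissipation controls $\Pi F$. We show that this small part of the force suffices to observe the whole membrane.

\begin{pro}\label{membrane}
Assume~\eqref{dio} and fix $(\tau-1)/2<\sigma<1/12$. Let $u\in H^2(\Omega_1)$ satisfy $-\rho^{-1}\Delta u-\lambda^2u=f$ and $\partial_\nu u=0$ on $\Gamma_1$. Put $g=u|_S$ and $F=\partial_\nu u|_S$. Then
\[
\lambda\|u\|\leq C\lambda^{1/4}\|\Pi F\|+C\lambda^\sigma\log\lambda\,\big(\lambda^{5/4}\|g\|_\lambda+\lambda^{1/2}\|f\|\big).
\]
\end{pro}

We use the modes of the membrane fixed on $S$ and free on $\Gamma_1$. They are indexed by pairs $k=(n,l)$ of nonnegative integers. Put
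\[
\mu_k=\Big(n+\frac12\Big)\frac\pi\alpha,\qquad s_k=\mu_k+2l=\frac\pi\alpha\Big(n+\frac12+l\omega\Big),\qquad\lambda_k=\sqrt{s_k(s_k+1)}.
\]
Separation of variables in~\eqref{stereo} gives an orthonormal basis of eigenfunctions, with eigenvalues $\lambda_k^2$:
\[
\phi_k=\sqrt{2/\alpha}\,\sin(\mu_k\varphi)\,Y_k(\theta),\qquad\int_0^{\pi/2}Y_k^2\sin\theta\,\ud\theta=1.
\]
Here $Y_k$ is a multiple of $(\sin\theta)^{\mu_k}C_{2l}^{\mu_k+1/2}(\cos\theta)$, and $C_{2l}^{\mu_k+1/2}$ is a Gegenbauer polynomial. Define the turning point $a_k\in(0,\pi/2)$ by $\sin a_k=\mu_k/\lambda_k$. Then
\begin{equation}\label{leg}
(\sin\theta\,Y_k')'+\lambda_k^2(\sin^2\theta-\sin^2a_k)\frac{Y_k}{\sin\theta}=0,\qquad Y_k'(\pi/2)=0.
\end{equation}
The normalized force exerted by the mode on the interface is
\[
\psi_k=\lambda_k^{-1}\partial_\nu\phi_k|_S=-\sqrt{2/\alpha}\,\sin a_k\,\frac{Y_k}{\sin\theta}.
\]

Put $m_k=l+1$, $d_k=|\lambda_k-\lambda|$ and $\I=\{k:d_k\leq1/4\}$. We write $\asymp$ for two-sided bounds with constants independent of $k$ and $\lambda$. For $k\in\I$ we have $m_k\leq\lambda$. The identity $\lambda_k^2\cos^2a_k=2l(s_k+\mu_k)+s_k$ gives
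\begin{equation}\label{cos}
\sqrt\lambda\,\cos a_k\asymp\sqrt{m_k}.
\end{equation}
Since $|s_k-s_{k'}|\leq|\lambda_k-\lambda_{k'}|\leq1/2$ on $\I$, distinct elements of $\I$ have distinct $m_k$. By~\eqref{dio},
\begin{equation}\label{gap}
d_k+d_{k'}\geq c\,|m_k-m_{k'}|^{-\tau}\qquad(k,k'\in\I,\ k\neq k').
\end{equation}
If $m_k<m_{k'}$, then $\lambda_k(\sin a_k-\sin a_{k'})\geq2(m_{k'}-m_k)-1$. The mean value theorem and~\eqref{cos} give
\begin{equation}\label{sep}
\sqrt\lambda\,|a_k-a_{k'}|\geq c\,\big|\sqrt{m_k}-\sqrt{m_{k'}}\big|\qquad(k,k'\in\I).
\end{equation}

The proof of the proposition rests on three lemmas. The first replaces $\psi_k$ by a point force.

\begin{lem}\label{point}
Let $k\in\I$ and $A_k=\int_S\psi_k$. Then $|A_k|\asymp(\lambda m_k)^{-1/4}$, and for all $\chi\in H^3(S)$,
\[
\Big|\int_S\psi_k\chi-A_k\chi(a_k)\Big|\leq Cm_k^{-1/2}\|\chi\|_\lambda.
\]
\end{lem}
\begin{pr}
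We drop the index from $a,\mu,s,Y$. Set
\[
\zeta(\theta)=\frac{\chi(\theta)-\chi(a)}{\sin^2\theta-\sin^2a}=\frac{\chi(\theta)-\chi(a)}{\sin2a}\big(\cot(\theta-a)-\cot(\theta+a)\big).
\]
We have $\chi(-a)=\chi(a)$, and the divided difference $\int_0^1\chi'(\pm a+p(\theta\mp a))\,\ud p$ is bounded in $H^2$ by $C\|\chi\|_{H^3}$. Hence $\|\zeta\|_{H^2}\leq C\|\chi\|_{H^3}/\sin2a$.

The function $\zeta$ is even and $\pi$-periodic, so $\zeta'(0)=\zeta'(\pi/2)=0$. Hardy's inequality gives $\|\zeta'/\sin\theta\|\leq C\|\zeta''\|$. By~\eqref{leg} and two integrations by parts,
\[
\Big|\int_0^{\pi/2}(\chi-\chi(a))\frac{Y}{\sin\theta}\Big|=\lambda_k^{-2}\Big|\int_0^{\pi/2}Y\,(\sin\theta\,\zeta')'\Big|\leq\frac{C\|\chi\|_{H^3}}{\lambda^2\sin2a}.
\]
Multiplying by $\sin a$, and using~\eqref{cos} and $\|\chi\|_{H^3}\leq C\lambda^{3/2}\|\chi\|_\lambda$, we obtain the inequality.

Integration of~\eqref{leg} gives $A_k=-\sqrt{2/\alpha}\,(\lambda_k/\mu)\int_0^{\pi/2}Y\sin\theta$. We use two classical formulas~\cite[\S18.3, \S18.18]{NIST}. The first is the constant term in Gegenbauer's connection formula, and $(p)_l=\Gamma(p+l)/\Gamma(p)$:
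\begin{align*}
\int_{-1}^1(1-x^2)^{q-1/2}C_{2l}^p(x)\,\ud x&=\frac{\sqrt\pi\,\Gamma(q+\frac12)}{\Gamma(q+1)}\,\frac{(p)_l(p-q)_l}{l!\,(q+1)_l},\\
\int_{-1}^1(1-x^2)^{p-1/2}C_{2l}^p(x)^2\,\ud x&=\frac{\pi\,2^{1-2p}\,\Gamma(2l+2p)}{(2l)!\,(2l+p)\,\Gamma(p)^2}.
\end{align*}
With $p=\mu+\frac12$, $q=(\mu+1)/2$ and the duplication formula, they give
\[
A_k^2=\frac{\lambda_k^2(s+\frac12)}{4\alpha}\;\frac{\Gamma(\frac s2)^2}{\Gamma(\frac{s+3}2)^2}\;\frac{\Gamma(\mu+l+\frac12)}{\Gamma(\mu+l+1)}\;\frac{\Gamma(l+\frac12)}{\Gamma(l+1)}.
\]
Since $s/2\leq\mu+l\leq s$, the four factors are comparable to $\lambda^3$, $\lambda^{-3}$, $\lambda^{-1/2}$ and $m_k^{-1/2}$.
\end{pr}

\begin{lem}\label{bessel}
Let $\J\subset\I$. If the numbers $m_k$, $k\in\J$, are at least $m>0$ and have mutual distances at least $G>0$, then
\[
\sum_{k\in\J}|\langle\chi,\psi_k\rangle|^2\leq C\big(m^{-1/2}+G^{-1}\log\lambda\big)\|\chi\|_\lambda^2.
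\]
\end{lem}
\begin{pr}
We may assume $m\geq1$. The remainders in Lemma~\ref{point} satisfy the bound, because $\sum_\J m_k^{-1}\leq m^{-1}+CG^{-1}\log\lambda$. For the main terms, divide $S$ into equal intervals of length comparable to $\lambda^{-1/2}$. Consider the $k\in\J$ whose $a_k$ lie in one such interval, and let $m_*$ be their smallest $m_k$. By~\eqref{sep} there are at most $1+C\sqrt{m_*}/G$ of them. The sum of their $A_k^2$ is therefore at most $C\lambda^{-1/2}(m^{-1/2}+G^{-1})$. Finally, by Sobolev's inequality, the sum over the intervals of $\sup|\chi|^2$ is at most $C\lambda^{1/2}\|\chi\|_\lambda^2$.
\end{pr}

Define the set of resonant modes by $\I_0=\{k\in\I:\ d_k\leq\lambda^{-\sigma}m_k^{-1/2}\}$. Their forces cannot cancel.

\begin{lem}\label{riesz}
For large $\lambda$ and all complex numbers $c_k$,
\[
\sum_{k\in\I_0}m_k^{-1/2}|c_k|^2\leq C\Big\|\Pi\sum_{k\in\I_0}c_k\psi_k\Big\|^2.
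\]
\end{lem}
\begin{pr}
Put $\eta=(\sigma-(\tau-1)/2)/\tau>0$. If $k,k'\in\I_0$ and $m_k<m_{k'}$, then~\eqref{gap} and $m_k\leq\lambda$ give $m_{k'}-m_k\geq c\lambda^\eta\sqrt{m_k}$. Consequently
\begin{equation}\label{far}
\sqrt{m_{k'}}-\sqrt{m_k}\geq c\lambda^{\eta/2}.
\end{equation}
Let $k_0\in\I_0$ have the smallest $m_k$. By~\eqref{far},
\begin{equation}\label{small}
\sum_{k\in\I_0\setminus\{k_0\}}m_k^{-1/2}\leq C\lambda^{-\eta/2}\log\lambda\longrightarrow0.
\end{equation}
It suffices to show that every sequence $\lambda\to+\infty$ has a subsequence on which the inequality holds with a fixed constant. We may thus assume that $m_{k_0}$ either tends to infinity or is constant.

Let $J=\lfloor\sqrt\lambda/2\rfloor$, and let $\mathcal F$ multiply the $j$-th coefficient by $(1-j/J)_+$. Then $0\leq\mathcal F\leq\Pi$, and $\mathcal F$ has the Fej\'er kernel
\[
\mathcal F(\theta,\theta')=\frac1{\pi J}\sum_\pm\frac{\sin^2J(\theta\pm\theta')}{\sin^2(\theta\pm\theta')}.
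\]
On $[0,\pi/2]^2$ this kernel satisfies
\begin{equation}\label{fejer}
\mathcal F(\theta,\theta)\geq c\sqrt\lambda,\qquad0\leq\mathcal F(\theta,\theta')\leq C\sqrt\lambda\,\big(1+\sqrt\lambda|\theta-\theta'|\big)^{-2}.
\end{equation}
Let $p_k$ be the Dirac mass at $a_k$ multiplied by $\lambda^{-1/4}$. By~\eqref{sep}, \eqref{far} and~\eqref{fejer}, the matrix $\langle\mathcal Fp_k,p_{k'}\rangle$ has diagonal entries bounded below, and its off-diagonal absolute row sums tend to zero uniformly. It is therefore uniformly positive definite.

By Lemma~\ref{point}, $\psi_k$ equals $\lambda^{1/4}A_kp_k$ plus a remainder whose projection by $\Pi$ has norm at most $Cm_k^{-1/2}$. Moreover $\lambda^{1/4}|A_k|\asymp m_k^{-1/4}$. The remainders contribute at most
\[
C\sum|c_k|m_k^{-1/2}\leq C\Big(\sum m_k^{-1/2}\Big)^{1/2}\Big(\sum m_k^{-1/2}|c_k|^2\Big)^{1/2}.
\]
If $m_{k_0}\to+\infty$, the first sum on the right tends to zero by~\eqref{small}, and the inequality follows.

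If $m_{k_0}$ is constant, we take $p_{k_0}=\psi_{k_0}$ instead, so that this index has no remainder. We must check that the matrix stays positive definite. We have $\mu_{k_0}/\lambda\to1$ and
\[
\lambda^{-1/4}\psi_{k_0}\Big(\frac\pi2-\frac y{\sqrt\lambda}\Big)=\Big(\cos\frac y{\sqrt\lambda}\Big)^{\mu_{k_0}-1}T_\lambda\Big(\sqrt\lambda\sin\frac y{\sqrt\lambda}\Big),
\]
where $T_\lambda$ is an even polynomial of fixed degree. The normalization of $Y_{k_0}$ shows that $T_\lambda$ is bounded and stays away from the zero polynomial. Along a subsequence, the right side therefore converges, under a Gaussian majorant, to $T(y)\e^{-y^2/2}$ with $T\neq0$. By Riemann sums,
\[
\langle\mathcal F\psi_{k_0},\psi_{k_0}\rangle\longrightarrow\frac2\pi\int_0^1(1-\xi)\Big|\int_0^\infty T(y)\e^{-y^2/2}\cos(\xi y)\,\ud y\Big|^2\ud\xi.
\]
This is positive, since the inner integral is a nonzero analytic function of $\xi$. The Gaussian majorant, \eqref{fejer} and~\eqref{cos} give $|\langle\mathcal F\psi_{k_0},p_k\rangle|\leq C/m_k$ for $k\neq k_0$. The sum of these entries tends to zero by~\eqref{small}, and we conclude as before.
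\end{pr}

We now prove Proposition~\ref{membrane}. Let $u_k$ and $f_k$ be the coefficients of $u$ and $f$ in the basis $(\phi_k)$. Green's formula gives
\begin{equation}\label{green}
(\lambda_k^2-\lambda^2)u_k=f_k-\lambda_k\langle g,\psi_k\rangle.
\end{equation}

\emph{Step 1: the modes outside $\I$.} Apply Lemma~\ref{rellich} to combinations of the $\phi_k$ with $p\leq\lambda_k<p+1$. By duality, uniformly in $p\geq1$,
\begin{equation}\label{unit}
\sum_{p\leq\lambda_k<p+1}|\langle g,\psi_k\rangle|^2\leq C\|g\|^2.
\end{equation}
Let $u^0=u-\sum_\I u_k\phi_k$ and $F^0=\partial_\nu u^0|_S$. By~\eqref{green} and~\eqref{unit}, both $\lambda u^0$ and $f^0=(-\rho^{-1}\Delta-\lambda^2)u^0$ have norm at most $C(\|f\|+\lambda\|g\|)$. Since $u^0=g$ on $S$, we also have
\[
\|\nabla u^0\|^2\leq\lambda^2\|u^0\|^2+\|f^0\|\,\|u^0\|+\|F^0\|\,\|g\|.
\]
Lemma~\ref{rellich} now yields
\begin{equation}\label{out}
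\lambda\|u^0\|+\|F^0\|\leq C(\|f\|+\lambda\|g\|_\lambda).
\end{equation}
With $c_k=\lambda_ku_k$, we have $F=F^0+\sum_\I c_k\psi_k$.

\emph{Step 2: the nonresonant modes of $\I$.} Split $\I\setminus\I_0$ into $O(\log\lambda)$ sets $\J_\delta$ on which $\delta/2<d_k\leq\delta$, with $\delta$ dyadic and $\delta\geq\lambda^{-\sigma-1/2}$. On $\J_\delta$ we have $m_k^{-1/2}\leq\lambda^\sigma\delta$. By~\eqref{gap}, the $m_k$ have mutual distances at least $G=c\delta^{-1/\tau}$. The inequality $\sigma>(\tau-1)/2$ is equivalent to $(\sigma+\frac12)(1-\frac1\tau)<\sigma$, so $G^{-1}\log\lambda\leq C\lambda^\sigma\delta$. Thus Lemma~\ref{bessel} holds on $\J_\delta$ with the constant $C\lambda^\sigma\delta$.

Put $X_\delta=(\sum_{\J_\delta}|c_k|^2)^{1/2}$. We use the lemma twice, first with $\chi=g$ in~\eqref{green}, and then with $\chi$ in the range of $\Pi$:
\[
X_\delta\leq C\delta^{-1}\big(\|f\|+(\lambda^\sigma\delta)^{1/2}\lambda\|g\|_\lambda\big),\qquad\Big\|\Pi\sum_{\J_\delta}c_k\psi_k\Big\|\leq C(\lambda^\sigma\delta)^{1/2}X_\delta.
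\]
Since $\lambda^\sigma\delta\geq\lambda^{-1/2}$, it follows that
\begin{equation}\label{mid}
X_\delta+\lambda^{1/4}\Big\|\Pi\sum_{\J_\delta}c_k\psi_k\Big\|\leq C\lambda^\sigma\big(\lambda^{1/2}\|f\|+\lambda^{5/4}\|g\|_\lambda\big).
\end{equation}

\emph{Step 3: the resonant modes.} By Lemma~\ref{riesz} and $m_k\leq\lambda$,
\[
\Big(\sum_{\I_0}|c_k|^2\Big)^{1/2}\leq C\lambda^{1/4}\Big(\|\Pi F\|+\|F^0\|+\sum_\delta\Big\|\Pi\sum_{\J_\delta}c_k\psi_k\Big\|\Big).
\]
Together with~\eqref{out} and~\eqref{mid}, this proves the proposition.

\section{Polynomial stability}\label{s5}
We prove the upper bounds of Theorem~\ref{main} by checking the hypotheses of Proposition~\ref{abs}(i).

First let $\lambda\neq0$ be any real number, and suppose that $P(\lambda)(u,w)=0$. Then $\mathfrak b(w)=0$, so $\Delta w=0$ for $r>r_1$ and $\Delta^2w=\lambda^2w$ in $\Omega_2$. Hence $w$ vanishes for $r>r_1$, and everywhere by analyticity. By~\eqref{weak}, both Cauchy data of $u$ vanish on $S$, and Holmgren's theorem gives $u=0$.

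Now let $\lambda$ be large, $P(\lambda)z=f\in H$ with $z=(u,w)$, and $X=\lambda\|z\|$. We use the notation of Proposition~\ref{plate}. The real and imaginary parts of $\langle P(\lambda)z,z\rangle$ give
\[
\|z\|_V\leq X+\|f\|,\qquad D^2\leq X\|f\|.
\]
Since $\|\partial_Tg\|_S\leq C\|w\|_{H^2}$, Lemma~\ref{rellich} shows that
\begin{equation}\label{FB}
\|F\|\leq C(X+\|f\|),\qquad B\leq\lambda^{\kappa/2-1/4}(X\|f\|)^{1/2}+\|f\|.
\end{equation}
Inserting~\eqref{p1} and~\eqref{p2} into Proposition~\ref{membrane}, and adding the estimate for $\lambda\|w\|$, we obtain
\[
X\leq C\lambda^{1/4}B+C\lambda^{\sigma-1/12}\log\lambda\,(\|F\|+B)+C\lambda^{2/3}\|f\|.
\]
As $\sigma<1/12$, it follows from~\eqref{FB} that
\[
X\leq C\lambda^{\kappa/2}(X\|f\|)^{1/2}+o(1)X+C\lambda^{2/3}\|f\|.
\]
Therefore $X\leq C\lambda^\kappa\|f\|$, and $M(t)\leq C(1+t)^{-1/\kappa}$. This is the rate $1/t$ if $\gamma\geq2$, and $t^{-2/(4-\gamma)}$ if $\gamma<2$.

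\section{Lack of faster decay}\label{s6}
\subsection{Case of an arbitrary regular structure}
We prove Theorem~\ref{barrier}. The function $M$ is nonincreasing, so we may assume that $M(t)\to0$. The semigroup is then strongly stable, and $\Rs(\lambda)$ exists on $\R$ by Proposition~\ref{abs}(ii). For a large integer $\Lambda$ put
\[
R=1+\sup_{|\lambda|\leq\Lambda}\|\Rs(\lambda)\|_{\mathcal L(\mathcal H)}.
\]
It suffices to prove that $R\geq c\Lambda$. Indeed, take $\Lambda=\lceil Kt\rceil$ with $K$ a large constant. Proposition~\ref{abs}(ii) then forces $\Lambda M(t)>1/2$ for large $t$.

\emph{Step 1: the dissipation from below.} In this subsection, $\phi_k$ denotes an orthonormal sequence of real eigenfunctions of $-\rho^{-1}\Delta$ in $H_0^1(\Omega_1)$, with eigenvalues $\lambda_k^2$. Sums over $k$ are restricted to $\lambda_k\leq\Lambda/2$. By the min-max principle they have at least $c\Lambda^2$ terms. Put
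\[
\Phi_k=(0,(\phi_k,0)),\qquad U_k(\lambda)=\Rs(\lambda)\Phi_k=(z_k,-i\lambda z_k),\qquad z_k=(u_k,w_k),
\]
and let $F_k=\partial_\nu u_k|_S$ and $D_k^2=\lambda^2\mathfrak b(w_k)$.

Define $\mathcal C(z,(v_1,v_2))=\sqrt b\,\Delta v_2$ on $\mathcal D(\A)$. Strong stability, the energy identity and Plancherel's theorem give
\[
\int_\R\|\mathcal C\Rs(\lambda)\Phi\|^2\,\ud\lambda=\pi\|\Phi\|_{\mathcal H}^2,\qquad\Phi\in\mathcal H.
\]
Apply this to $\Phi_k$ and to $\A\Phi_k=((\phi_k,0),0)$. Since $\mathcal C\Phi_k=0$, we find $\int_\R D_k^2=\pi$ and $\int_\R\lambda^2D_k^2=\pi\lambda_k^2$. The range $|\lambda|>\Lambda$ thus contributes at most $\pi/4$ to the first integral. The range $|\lambda|<1$ contributes at most $C\|(\phi_k,0)\|_{V'}^2$, which tends to zero as $k\to\infty$. As $D_k^2$ is even in $\lambda$,
\begin{equation}\label{low}
\sum_k\int_1^\Lambda D_k^2\,\ud\lambda\geq c\Lambda^2.
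\end{equation}

\emph{Step 2: averaged bounds.} Let $\Psi\in\mathcal H$. Bessel's inequality, the resolvent identity and Plancherel's theorem give
\begin{equation}\label{avg}
\sum_k\int_1^\Lambda|\langle U_k,\Psi\rangle_{\mathcal H}|^2\,\ud\lambda\leq4\int_\R\|\Rs(\lambda+i/R)^*\Psi\|_{\mathcal H}^2\,\ud\lambda\leq4\pi R\|\Psi\|_{\mathcal H}^2.
\end{equation}
Let $U=((u,w),(v_1,v_2))\in\mathcal D(\A)$. Agmon's inequality in dimension two gives
\[
|v_2(x)|^2\leq C\|v_2\|\,\|v_2\|_{H^2}\leq C\Lambda^{-1}\|(\Lambda-\A)U\|_{\mathcal H}^2.
\]
Hence $v_2(x)=\langle(\Lambda-\A)U,\Psi_x\rangle_{\mathcal H}$ with $\|\Psi_x\|_{\mathcal H}^2\leq C/\Lambda$. We have $(\Lambda-\A)U_k=\Phi_k+(\Lambda+i\lambda)U_k$. Using~\eqref{avg} and integrating over $x\in\Omega_2$, we get
\begin{equation}\label{kin}
\sum_k\int_1^\Lambda\lambda^2\|w_k\|^2\,\ud\lambda\leq CR\Lambda.
\end{equation}

Next let $1\leq p<\Lambda$ be an integer and $(f,f')=(-ip-\A)U$. The membrane components satisfy $-\rho^{-1}\Delta u-p^2u=f_1'-ipf_1$ and $ipu=-v_1-f_1$. Lemma~\ref{rellich} therefore gives $\|\partial_\nu u\|_S\leq C\|(1-ip-\A)U\|_{\mathcal H}$. The argument that led to~\eqref{kin} now yields
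\begin{equation}\label{force}
\sum_k\int_p^{p+1}|\langle F_k,\chi\rangle|^2\,\ud\lambda\leq CR\|\chi\|_S^2,\qquad\chi\in L^2(S).
\end{equation}

\emph{Step 3: the mobility of the plate.} Let $P_2(\zeta):V_2\to V_2'$ be the operator of the form $\|\Delta w\|^2-i\zeta\mathfrak b(w)-\zeta^2\|w\|^2$. It is invertible for $\im\zeta>0$. Given $F\in L^2(S)$, let $\tilde w=P_2(\zeta)^{-1}(F\delta_S)$, and define a nonnegative operator $W(\zeta)$ on $L^2(S)$ by
\begin{equation}\label{mob}
\langle W(\zeta)F,F\rangle=\im\Big(\zeta\int_S\tilde w\bar F\Big)=\im\zeta\,\big(\|\Delta\tilde w\|^2+|\zeta|^2\|\tilde w\|^2\big)+|\zeta|^2\mathfrak b(\tilde w).
\end{equation}
This is a nonnegative harmonic function of $\zeta$. Harnack's inequality and the Poisson representation in $\{\im\zeta>1\}$ give $\sum_{p=1}^{\Lambda-1}W(p+i)\leq C\Lambda W(i\Lambda)$.

The form of $P_2(i\Lambda)$ is Hermitian and at least $\|\Delta w\|^2+\Lambda^2\|w\|^2$. By Agmon's inequality, its reproducing kernel is at most $C/\Lambda$ on the diagonal. The kernel of $W(i\Lambda)$ is $\Lambda$ times the restriction of this kernel to $S\times S$. Thus $\tr W(i\Lambda)\leq C$, and
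\begin{equation}\label{trace}
\sum_{p=1}^{\Lambda-1}\tr W(p+i)\leq C\Lambda.
\end{equation}

\emph{Step 4: the dissipation from above.} Let $p\leq\lambda\leq p+1$ and $\zeta=p+i$. We have $P_2(\lambda)w_k=-F_k\delta_S$. Put $\tilde w=-P_2(\zeta)^{-1}(F_k\delta_S)$ and $d=w_k-\tilde w$. Then $P_2(\lambda)d=(P_2(\zeta)-P_2(\lambda))\tilde w$. Pairing with $d$ and taking imaginary parts gives
\[
\lambda\mathfrak b(d)\leq C\mathfrak b(\tilde w)^{1/2}\mathfrak b(d)^{1/2}+C\lambda\|\tilde w\|\,\|d\|.
\]
Hence $\mathfrak b(w_k)\leq C(\mathfrak b(\tilde w)+\|\tilde w\|^2+\|w_k\|^2)$. By~\eqref{mob},
\[
D_k^2\leq C\lambda^2\|w_k\|^2+C\langle W(p+i)F_k,F_k\rangle.
\]
Diagonalize $W(p+i)$ and apply~\eqref{force} to its eigenvectors. With~\eqref{kin} and~\eqref{trace}, this gives $\sum_k\int_1^\Lambda D_k^2\leq CR\Lambda$. Comparison with~\eqref{low} shows that $R\geq c\Lambda$. This proves Theorem~\ref{barrier} and completes the proof of Theorem~\ref{main}.

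\subsection{Case of a rational or Liouville angle}
We prove Theorem~\ref{rational}, with the notation of Section~\ref{s4}. Proposition~\ref{plate} and formulas~\eqref{green}, \eqref{unit} and~\eqref{FB} do not use~\eqref{dio}. By Proposition~\ref{abs}(ii), the estimate $M(t)=O(t^{-\beta})$ implies $\|\Rs(\lambda)\|_{\mathcal L(\mathcal H)}=O(\lambda^{1/\beta})$. It therefore suffices to show that the resolvent is not $O(\lambda^a)$ for any $a<2$.

Choose positive integers $p,q,N$ with $|q\omega-p|\leq N^{-3}$ as follows. If $\omega=p/q$, let $N\to+\infty$. If $\omega$ is a Liouville number, fix an integer $h\geq6$, take $N=q^h$, and let $q\to+\infty$ along a suitable sequence. Consider the $N+1$ modes
\[
k_j=((N-j)p,\ jq),\qquad0\leq j\leq N.
\]
Their frequencies lie within $CN^{-2}$ of $\lambda:=\lambda_{k_0}\asymp Nq$, and eventually $N\geq r_2\sqrt\lambda$.

Some combination $\phi$ of these modes has $\|\phi\|=1$ and $(\partial_\nu\phi)_j=0$ for $0\leq j<N$. By~\eqref{unit}, $\|\partial_\nu\phi\|_S\leq C\lambda$. Let $z=P(\lambda)^{-1}(\phi,0)$, so that $X=\lambda\|z\|$ is at most the norm of $\Rs(\lambda)$. Combining the identities~\eqref{green} for the $k_j$, and then using~\eqref{p3} and~\eqref{FB} with $\kappa\leq2$, we find
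\[
1\leq CN^{-2}X+|\langle g,\partial_\nu\phi\rangle|\leq CN^{-2}X+C\lambda N^{-3}\big(X+1+\lambda^{3/4}X^{1/2}\big).
\]
Since $N^2/q\geq\lambda^{3/2}$ eventually, this implies $X\geq cN^2/q$. The right side is comparable to $\lambda^2$ in the rational case, and to $\lambda^{(2h-1)/(h+1)}$ in the Liouville case. As $h$ is arbitrary, the theorem follows.

\begin{thebibliography}{BDHKN19}
\bibitem[AGKW23]{AGKW} Z. Abdallah, S. Gerbi, C. Kassem and A. Wehbe. Stability for an interface transmission problem of wave-plate equations with dynamical boundary controls. arXiv:2310.05451.
\bibitem[AJM09]{AJM} K. Ammari, M. Jellouli and M. Mehrenberger. Feedback stabilization of a coupled string-beam system. \emph{Netw. Heterog. Media}, 4:19--34, 2009.
\bibitem[AN10]{AN} K. Ammari and S. Nicaise. Stabilization of a transmission wave/plate equation. \emph{J. Differential Equations}, 249:707--727, 2010.
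\bibitem[BD08]{BD} C. J. K. Batty and T. Duyckaerts. Non-uniform stability for bounded semi-groups on Banach spaces. \emph{J. Evol. Equ.}, 8:765--780, 2008.
\bibitem[BDGH25]{BDGH} B. Barraza Mart\'inez, R. Denk, J. Gonz\'alez Ospino and J. Hern\'andez Monz\'on. Stability analysis for a plate-membrane system without geometric condition. arXiv:2512.13087.
\bibitem[BDHKN19]{BDHKN} B. Barraza Mart\'inez, R. Denk, J. Hern\'andez Monz\'on, F. Kammerlander and M. Nendel. Regularity and asymptotic behavior for a damped plate-membrane transmission problem. \emph{J. Math. Anal. Appl.}, 474:1082--1103, 2019.
\bibitem[BT10]{BT} A. Borichev and Y. Tomilov. Optimal polynomial decay of functions and operator semigroups. \emph{Math. Ann.}, 347:455--478, 2010.
\bibitem[Gri85]{Gri} P. Grisvard. \emph{Elliptic Problems in Nonsmooth Domains}. Pitman, 1985.
\bibitem[Gro66]{Gro} D. Gromes. \"Uber die asymptotische Verteilung der Eigenwerte des Laplace-Operators f\"ur Gebiete auf der Kugeloberfl\"ache. \emph{Math. Z.}, 94:110--121, 1966.
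\bibitem[GWZ20]{GWZ} Y.-P. Guo, J.-M. Wang and D.-X. Zhao. Energy decay estimates for a two-dimensional coupled wave-plate system with localized frictional damping. \emph{Z. Angew. Math. Mech.}, 100, 2020.
\bibitem[Has18a]{H1} F. Hassine. Energy decay estimates of elastic transmission wave/beam systems with a local Kelvin-Voigt damping. arXiv:1812.05924.
\bibitem[Has18b]{H2} F. Hassine. Asymptotic behavior of the transmission Euler-Bernoulli plate and wave equation with a localized Kelvin-Voigt damping. arXiv:1812.10420.
\bibitem[JTZ98]{JTZ} S. Jaffard, M. Tucsnak and E. Zuazua. Singular internal stabilization of the wave equation. \emph{J. Differential Equations}, 145:184--215, 1998.
\bibitem[LHX18]{LHX} Y.-F. Li, Z.-J. Han and G.-Q. Xu. Explicit decay rate for coupled string-beam system with localized frictional damping. \emph{Appl. Math. Lett.}, 78:51--58, 2018.
\bibitem[Lun64]{L} R. K. Luneburg. \emph{Mathematical Theory of Optics}. University of California Press, 1964.
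\bibitem[Lyo75]{Ly} R. H. Lyon. \emph{Statistical Energy Analysis of Dynamical Systems}. MIT Press, 1975.
\bibitem[OLBC10]{NIST} F. W. J. Olver, D. W. Lozier, R. F. Boisvert and C. W. Clark, editors. \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.
\bibitem[Rot55]{R} K. F. Roth. Rational approximations to algebraic numbers. \emph{Mathematika}, 2:1--20, 1955.
\end{thebibliography}
\end{document}
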